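# The Triangle Inequality for Magnitude Distance: A Sharp Transition in Dimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The magnitude distance of Torkamani, Gouk and Sarkar compares finite subsets of $\mathbb R^D$. It satisfies the triangle inequality on the line, but not in general. We determine how much of that inequality survives in each dimension. Suppose two datasets lie within normalized magnitude distance $\varepsilon$ of a third. In the plane, we prove that they lie within $O(1/\log(1/\varepsilon))$ of each other, uniformly in cardinality, diameter and scale, and that this rate is optimal. From dimension three on, their distance need not tend to zero, and it can be within $O(1/D)$ of the upper bound $2$. Hence the normalized distance is uniformly equivalent to a pseudometric exactly when $D\le2$. The proof also shows that magnitude is Hausdorff continuous on all compact planar sets, with a sharp logarithmic modulus.

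## 1 Introduction

This paper studies the *magnitude distance*, a measure of dissimilarity between finite sets $X,Y\subset\mathbb R^D$ proposed by Torkamani et al. (2026). Their main result, Theorem 5.2, shows that it is symmetric and non-negative, and that it vanishes exactly on magnitude-equivalent pairs. The theorem also asserts that the triangle inequality fails for $D>1$, and its proof exhibits a violation in dimension $500$.

A single violation does not say how serious the failure is. Squared Euclidean distance also violates the triangle inequality, but only by a factor of two. Most arguments about datasets need even less: two sets close to a common reference should be close to each other. We show that the normalized magnitude distance has this property only in dimensions one and two, and we find the optimal rate in both.

The contributions are as follows.

- Theorem 5.1 gives a sharp logarithmic triangle inequality in the plane. It rules out any modulus tending to zero when $D\ge3$, and already when $D\ge2$ for the unnormalized distance. Corollary 5.2 deduces when either distance can be replaced by a pseudometric.
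- Theorem 5.3 gives the sharp stability of planar magnitude distance under Hausdorff perturbations.
- Proposition 5.4 recovers a square-root triangle inequality in every dimension when the weights are controlled, and shows that the exponent is optimal.

All proofs are in the appendices.

## 2 Related Work

### 2.1 Magnitude and Submodularity

Magnitude of metric spaces is due to Leinster (2013). We use its description by potential functions in a Sobolev space, due to Meckes (2015). Andreeva et al. (2025) proved that magnitude is submodular on the line and gave the high-dimensional counterexample used by Torkamani et al. (2026), who showed that submodularity is equivalent to the triangle inequality. Devriendt (2025) proved submodularity of certain transforms of magnitude at large scales.

### 2.2 Continuity of Magnitude

Leinster and Meckes (2017, Section 5) asked whether magnitude is continuous on the compact subsets of a positive definite normed space. Pendyala (2026) proved continuity at *finite* subsets in finite dimensions, and gave a counterexample among convex subsets of $\ell_1^3$. Kališnik and Lešnik (2026) proved continuity at finite subsets of $\ell_1^N$. Gimperlein et al. (2022, Example 2.3) observed discontinuity for thin spherical shells in $\mathbb R^3$, and our examples with two nearby hypersurfaces rest on the same phenomenon. The jumps they record in the plane concern coefficients of a large-scale expansion, so they do not conflict with Theorem 5.3.

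### 2.3 Truncation in Sobolev Spaces

Planar potentials lie in $H^{3/2}$. This is the order at which $u\mapsto|u|$ ceases to act on $H^s$ (see Bourdaud and Meyer, 1991). Musina and Nazarov (2017) showed that this map increases energy for $1<s<3/2$, and the identity behind Lemma B.1 uses the same sign of the underlying kernel. We also use exponential weights in the manner of Agmon (1982), an alternating-sum inequality of Weinberger (1952), and the argument for the normalized entropy metric of Rajski (1961).

## 3 Preliminaries

Sets are nonempty and finite unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change between lines.

For $X\subset\mathbb R^D$ and $t>0$, the matrix $(e^{-t|x-y|})_{x,y\in X}$ is positive definite (Leinster, 2013, Theorem 2.5.3). Changing $t$ amounts to dilating $X$, so we work at $t=1$. Write $k(x)=e^{-|x|}$ and $k_x=k(\cdot-x)$.

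**Definition 3.1 (Magnitude and potential).** The *weighting* $w_X$ is the unique vector for which the *potential* $h_X=\sum_{x\in X}w_X(x)k_x$ equals $1$ on $X$. The *magnitude* is $M(X)=\sum_xw_X(x)$.

The reproducing kernel Hilbert space $\mathcal H_D$ of $k$ is $H^{(D+1)/2}(\mathbb R^D)$, with
$$\|f\|^2=c_D\int(1+|\xi|^2)^{(D+1)/2}|\hat f(\xi)|^2\,d\xi$$
for a constant $c_D>0$ (Meckes, 2015). The Fourier transform is unitary. Restriction to a plane maps $\mathcal H_3$ onto $\mathcal H_2$, and each element of $\mathcal H_2$ has an extension of equal norm (Aronszajn, 1950). Inner products of potentials do not depend on the ambient dimension.

We have $\langle h_X,f\rangle=\sum_xw_X(x)f(x)$. Thus $\|h_X\|^2=M(X)$, and
$$\|f\|^2=M(X)+\|f-h_X\|^2\qquad\text{whenever } f=1\text{ on }X.\tag{1}$$
It follows that $M$ is monotone under inclusion, that $M\ge1$, and that
$$M(X\cup Z)-M(X)=\|h_{X\cup Z}-h_X\|^2=\min\{\|f-h_X\|^2: f=1\text{ on }X\cup Z\}.\tag{2}$$

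For compact $K$, $M(K)$ is the supremum of $M$ over the finite subsets of $K$. It equals $\min\{\|f\|^2:f=1\text{ on }K\}$, and $M(F_j)\to M(K)$ whenever finite sets $F_j\subset K$ converge to $K$ in the Hausdorff distance $d_H$ (Meckes, 2013; 2015).

Finally, rescaling a fixed smooth bump gives functions $\beta_{x,\eta}$, for $0<\eta\le1$, that are supported in the open ball $B(x,\eta)$ and satisfy
$$\beta_{x,\eta}(x)=1,\qquad\|\beta_{x,\eta}\|^2\le C_D/\eta.\tag{3}$$

## 4 Magnitude Distance

**Definition 4.1 (Torkamani et al., 2026).** The magnitude distance and its normalized form are
$$d(X,Y)=2M(X\cup Y)-M(X)-M(Y),\qquad \tilde d(X,Y)=\frac{d(X,Y)}{M(X\cup Y)}.$$
At scale $t$ they are $d(tX,tY)$ and $\tilde d(tX,tY)$.

We have $0\le\tilde d<2$. Equation (2) and monotonicity give
$$\|h_X-h_Y\|^2\le2d(X,Y),\qquad \min\{M(X),M(Y)\}\ge(1-\tilde d(X,Y))\,M(X\cup Y).\tag{4}$$

**Definition 4.2 (Triangle modulus).** For $\varepsilon>0$, let
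$$\omega_D(\varepsilon)=\sup\{\tilde d(X,Z):\ X,Y,Z\subset\mathbb R^D,\ \ \tilde d(X,Y)+\tilde d(Y,Z)\le\varepsilon\}.$$

The modulus is the same at every scale $t$ and is non-decreasing in $D$. The triangle inequality says that $\omega_D(\varepsilon)\le\varepsilon$.

## 5 Properties

### 5.1 Metric Axioms

The following is the main result.

**Theorem 5.1.** *At every scale $t>0$ and for every $0<\varepsilon\le1/2$:*

- **(a) The line.** $\omega_1(\varepsilon)=\varepsilon$.
- **(b) The plane.** $\dfrac{c}{\log(1/\varepsilon)}\le\omega_2(\varepsilon)\le\dfrac{C}{\log(1/\varepsilon)}$.
- **(c) Higher dimensions.** *For $D\ge3$,* $\ \omega_D(\varepsilon)\ge\max\Big\{c,\ 2-\dfrac{24}{D-2}\Big\}$.
- **(d) The unnormalized distance.** *For $D\ge2$ there are $X,Y,Z\subset\mathbb R^D$ with $d(X,Y)+d(Y,Z)\le\varepsilon$ and $d(X,Z)\ge1/\varepsilon$.*

The lower bounds involving $c$ are realized inside a fixed ball, with $Y$ a fixed three-point set and $d(X,Y)=0$. In particular, for $D\ge2$, no positive power of $d$ or $\tilde d$ satisfies the triangle inequality up to a constant factor.

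Call two dissimilarities *uniformly equivalent* if they tend to zero along the same sequences of pairs $(X_n,Y_n)$.

**Corollary 5.2.** *The distance $\tilde d$ is uniformly equivalent to a pseudometric if and only if $D\le2$. The distance $d$ is uniformly equivalent to a pseudometric if and only if $D=1$.*

Most of the work is in the upper bound in (b). If $X$ and $Z$ are close to $Y$, then $h_X$ is close to $h_Z$, so $h_X$ is nearly $1$ on most of $Z$. By (2), we need to make it exactly $1$ there at small cost. We do this by flattening $h_X$ near the level $1$. The cost is controlled by a one-dimensional inequality for level sets (Lemma B.2), applied on almost every line and combined with the minimality of $h_X$.

### 5.2 Robustness to Perturbations

**Theorem 5.3.** *If $X,Y\subset\mathbb R^2$ are compact and $d_H(X,Y)\le r$ with $0<r\le1/2$, then*
$$\tilde d(X,Y)\le\frac{C}{\log(1/r)}.$$
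*The order is optimal, even for finite subsets of a fixed disc.*

By (4), the ratio $M(X)/M(Y)$ is then $1+O(1/\log(1/r))$ as $r\to0$. So the continuity question of Leinster and Meckes has a positive answer in the Euclidean plane.

### 5.3 Behavior in High Dimensions

A bound on the weights restores a weak triangle inequality in every dimension.

**Proposition 5.4.** *For all $D$ and all $X,Y,Z\subset\mathbb R^D$,*
$$d(X,Z)\le2\,\|w_{X\cup Z}\|_1\,\big(d(X,Y)+d(Y,Z)\big)^{1/2}.$$
*The exponent cannot be increased, even with a larger constant and with $X\cup Y\cup Z$ consisting of five points in the plane.*

## 6 Conclusion

For normalized magnitude distance, the triangle inequality holds on the line, survives in logarithmic form in the plane, and has no uniform substitute from dimension three on. In those dimensions, comparing datasets through a common reference requires further information, such as a bound on the weights. We have not optimized the constants or determined the exact value of $\lim_{\varepsilon\to0}\omega_D(\varepsilon)$ for $D\ge3$.

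## A Proofs: Local Bounds for Potentials

**Lemma A.1.** *Let $X\subset\mathbb R^2\subset\mathbb R^3$ and $h=h_X$. Then:*

1. *$\|h\|_{H^2(Q)}\le C$ for every unit cube $Q\subset\mathbb R^3$;*
2. *$|h(x)-h(y)|\le C|x-y|^{1/2}$ when $|x-y|\le1$;*
3. *$\int_{\mathbb R^2}|\nabla h|^3\le CM(X)$.*

*Proof.* Put $L=1-\Delta$, so that $\langle f,g\rangle=c_3\int_{\mathbb R^3}Lf\,Lg$. Let $p$ be the center of $Q$, and set
$$m(x)=\exp\big(-a\sqrt{1+|x-p|^2}\big),\qquad v=mh,$$
with $0<a\le1$. The first and second derivatives of $m^{\pm1}$ are bounded by $Cam^{\pm1}$. Hence
$$mLh=Lv+E_1,\qquad m^{-1}L(m^2h)=Lv+E_2,$$
where $\|E_i\|_2\le Ca\|v\|_{H^1}\le Ca\|Lv\|_2$. Fix an absolute $a$ for which $\|E_i\|_2\le\frac14\|Lv\|_2$.

The function $m^2(h-1)\in\mathcal H_3$ vanishes on $X$, so it is orthogonal to $h$. Therefore
$$\tfrac7{16}\|Lv\|_2^2\le\int(Lv+E_1)(Lv+E_2)=\int(Lv+E_1)\,m^{-1}L(m^2)\le C\|Lv\|_2,$$
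using $|m^{-1}L(m^2)|\le Cm$. Thus $\|mh\|_{H^2}\le C$, which proves the first claim. The second follows from the embedding $H^2(Q)\subset C^{0,1/2}(\overline Q)$.

For the third, let $Q$ be a cube of the integer grid with a face $Q'$ in $\mathbb R^2$. The trace embedding $H^1(Q)\to L^3(Q')$ and the first claim give
$$\int_{Q'}|\nabla h|^3\le C\|h\|_{H^2(Q)}^3\le C\|h\|_{H^2(Q)}^2.$$
Now sum over $Q$. ∎

## B Proofs: Two Inequalities on the Line

On $\mathbb R$ and on $\mathbb R^2$, write $\mathcal E(f,g)=\int|\xi|^3\hat f\,\overline{\hat g}\,d\xi$. On $\mathbb R$, let $\Lambda$ be the Fourier multiplier $|\xi|$, so that $\mathcal E(f,g)=\int g'\,\Lambda f'$. If $f\in H^1(\mathbb R)$ is smooth near $x$, then
$$\pi\Lambda f(x)=\lim_{\epsilon\to0}\Big(\frac{2f(x)}\epsilon-\int_{|z|>\epsilon}\frac{f(x+z)}{z^2}\,dz\Big).\tag{5}$$
In this appendix, $g$ is a real Schwartz function on $\mathbb R$.

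**Lemma B.1.** *Let $\phi$ be smooth with $\phi(0)=0$, and let $\psi(s)=\int_0^s\phi'^2$. Then*
$$\mathcal E(\phi(g),\phi(g))\le\mathcal E(g,\psi(g))+\frac1\pi\iint_{a<b}\frac{(\phi'(a)-\phi'(b))^2}{(b-a)^3}\Big(\int_{\{a<g<b\}}|g'|^3\Big)\,da\,db.$$

*Proof.* Write $\Delta_rf=f(\cdot+r)-f$. Since $\int_0^\infty(r^2-2+2\cos r)r^{-4}dr=\pi/6$, Plancherel's theorem gives
$$\mathcal E(f_1,f_2)=\frac6\pi\int_0^\infty\frac{dr}{r^4}\int\big(r^2f_1'f_2'-\Delta_rf_1\,\Delta_rf_2\big)\,dx.$$
Apply this to both energies and subtract. The derivative terms cancel, because $(\phi(g)')^2=g'\,\psi(g)'$. For $s_0<s_1$ we also have
$$(s_1-s_0)\int_{s_0}^{s_1}\phi'^2-\Big(\int_{s_0}^{s_1}\phi'\Big)^2=\iint_{s_0<a<b<s_1}(\phi'(a)-\phi'(b))^2\,da\,db.$$
By Tonelli's theorem,
$$\mathcal E(\phi(g),\phi(g))-\mathcal E(g,\psi(g))=\frac6\pi\iint_{a<b}(\phi'(a)-\phi'(b))^2J(a,b)\,da\,db.$$
Here $J(a,b)$ is the integral of $(y-x)^{-4}$ over the pairs $x<y$ for which one of $g(x),g(y)$ is below $a$ and the other is above $b$.

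For each such pair, $[x,y]$ contains a component $(p,q)$ of $\{a<g<b\}$ with $\{g(p),g(q)\}=\{a,b\}$. By Hölder's inequality, the pairs surrounding this component contribute at most
$$\int_{-\infty}^p\int_q^\infty\frac{dy\,dx}{(y-x)^4}=\frac1{6(q-p)^2}\le\frac1{6(b-a)^3}\int_p^q|g'|^3.$$
Summing over the components proves the lemma. ∎

**Lemma B.2.** *Let $\theta\in H^2(\mathbb R)$ be smooth and non-negative, and let $\Theta(s)=\int_0^s\theta$. Then*
$$\int(\Lambda\theta)(g)\,|g'|^3\,dx\le2\,\mathcal E(g,\Theta(g)).$$

*Proof.* **Step 1: reduction to one level.** The right side equals $2\int\theta(g)\,g'\Lambda g'$. Since $\theta$ and $\Lambda\theta$ are bounded and continuous, both sides are continuous in $g$ in the Schwartz topology. By density of the span of the Hermite functions, we may assume that $g$ is a nonzero polynomial times a Gaussian. Then $g$ has finitely many critical points. For regular values $\lambda\ne0$, put
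$$A(\lambda)=\sum_{g(x)=\lambda}g'(x)^2.$$

The critical points cut $\mathbb R$ into finitely many open intervals $I$. The contribution of $I$ to $A$ has derivative $2g''\circ(g|_I)^{-1}$ on $g(I)$ and tends to zero at both ends of $g(I)$. So $A$ extends to a compactly supported Lipschitz function, which is smooth near each nonzero regular value. Changing variables on each $I$ gives
$$\int(\Lambda\theta)(g)|g'|^3=\int A\,\Lambda\theta=\int\theta\,\Lambda A,$$
$$\int\theta(g)g'\Lambda g'=\int\theta(\lambda)\sum_{g(x)=\lambda}\operatorname{sgn}(g'(x))\,\Lambda g'(x)\,d\lambda.$$

Fix a regular value $\lambda\neq0$ and set $u=g-\lambda$. Let $x_1<\dots<x_n$ be the zeros of $u$, and let $\sigma_i=\operatorname{sgn}u'(x_i)$. These signs alternate. It suffices to prove
$$\Lambda A(\lambda)\le2\sum_i\sigma_i\,\Lambda g'(x_i).\tag{6}$$

**Step 2: a pointwise inequality.** Put $S(x)=\sum_i\sigma_i(x-x_i)^{-2}$. We claim that, away from the zeros of $u$,
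$$S'u\le-2|S|^{3/2}|u|.\tag{7}$$
Replacing $u$ by $-u$ replaces $S$ by $-S$, so we may assume $u(x)>0$. The nearest zero to the left of $x$, if there is one, has sign $+1$. The nearest to the right has sign $-1$.

Let $a_1>a_2>\cdots$ be the reciprocal distances from $x$ to the zeros on its left, with the list padded by zeros. Set
$$S_L=a_1^2-a_2^2+\cdots,\qquad T_L=a_1^3-a_2^3+\cdots.$$
The set $E=\bigcup_j[a_{2j}^2,a_{2j-1}^2]$ has length $S_L\ge0$. Hence
$$T_L=\int_E\tfrac32\sqrt y\,dy\ge\int_0^{S_L}\tfrac32\sqrt y\,dy=S_L^{3/2},$$
which is Weinberger's inequality. Define $S_R,T_R$ in the same way on the right. Then $S(x)=S_L-S_R$, and
$$-\tfrac12S'(x)=T_L+T_R\ge\max(S_L,S_R)^{3/2}\ge|S(x)|^{3/2}.$$
This proves (7).

The arithmetic–geometric mean inequality gives $|u'|^3/u^2+2|S|^{3/2}|u|\ge3Su'$. Together with (7), this yields
$$\frac{|u'|^3}{u^2}\ge3Su'+S'u=2Su'+(Su)'.\tag{8}$$

**Step 3: integration.** We integrate (8) over $U_\epsilon=\{|u|>\epsilon\}$. Since $\lambda\ne0$, for small $\epsilon$ the complement of $U_\epsilon$ consists of one interval $[x_i+z_i^-,x_i+z_i^+]$ around each zero. Write
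$$u(x_i+z)=\sigma_i\big(p_iz+q_iz^2+O(z^3)\big),\qquad p_i>0.$$
Then $A(\lambda)=\sum_ip_i^2$ and $1/z_i^\pm=\pm p_i/\epsilon+q_i/p_i+O(\epsilon)$. In particular,
$$\frac1{z_i^+}-\frac1{z_i^-}=\frac{2p_i}\epsilon+o(1),\qquad\frac{z_i^+}{|z_i^-|}\to1.\tag{9}$$

A change of variables and (5) give
$$\int_{U_\epsilon}\frac{|u'|^3}{u^2}=\int_{|s|>\epsilon}\frac{A(\lambda+s)}{s^2}\,ds=\frac{2A(\lambda)}\epsilon-\pi\Lambda A(\lambda)+o(1).$$

Next, in the $i$th term of $Su'$, write $u'=u'(x_i)+(u'-u'(x_i))$. The second part contributes an integrand that is $O(1/|x-x_i|)$ near $x_i$, so by (9) its integral converges to the principal value. Removing the intervals around the other zeros changes the term by $o(1)$. Thus
$$\int_{U_\epsilon}Su'=\frac{2A(\lambda)}\epsilon-\pi\sum_i\sigma_i\Lambda g'(x_i)+o(1).$$

Finally, $Su$ vanishes at infinity and $(Su)(x_i+z)=p_i/z+q_i+O(z)$. So (9) gives
$$\int_{U_\epsilon}(Su)'=-\frac{2A(\lambda)}\epsilon+o(1).$$
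Substitute these three expansions into (8). The terms of order $1/\epsilon$ cancel, and (6) follows. ∎

## C Proofs: Upper Bounds

**Lemma C.1 (Composition).** *For $X\subset\mathbb R^2$ and $\phi\in C_c^\infty((1/2,3/2))$, the norm in $\mathcal H_2$ satisfies*
$$\|\phi(h_X)\|^2\le CM(X)\int_{\mathbb R}(1+|\xi|)\,|\widehat{\phi'}(\xi)|^2\,d\xi.$$

*Proof.* Write $h=h_X$ and $M=M(X)$. As a function on $\mathbb R^3$, $h$ is bounded, Lipschitz and in $H^2$. By the chain rule and restriction, $\psi(h)\in\mathcal H_2$ for every smooth $\psi$ with $\psi(0)=0$.

**Step 1: the equation for $h$.** Suppose $\psi$ is smooth and $|\psi(s)|\le K|s|$. Since $h=1$ on $X$, we have $\langle h,\psi(h)\rangle=\psi(1)M$. Also
$$0\le(1+|\xi|^2)^{3/2}-|\xi|^3\le2(1+|\xi|^2)^{1/2}.$$
Therefore
$$|\mathcal E(h,\psi(h))|\le C|\psi(1)|M+C\|h\|_{H^1}\|\psi(h)\|_2\le CKM.\tag{10}$$

**Step 2: restriction to lines.** Parametrize lines by $\ell=y+\mathbb Re$, with $e\in S^1$ and $y\in e^\perp$, and put $d\ell=\frac38\,dy\,de$. Since $\int_{S^1}|\xi\cdot e|^3de=\frac83|\xi|^3$, Plancherel's and Fubini's theorems give
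$$\int\mathcal E(f_1|_\ell,f_2|_\ell)\,d\ell=\mathcal E(f_1,f_2),\qquad\int\Big(\int_\ell F(h)\,|(h|_\ell)'|^3\Big)d\ell=\int_{\mathbb R^2}F(h)|\nabla h|^3$$
for $f_1,f_2\in\mathcal H_2$ and bounded Borel $F$. Almost every line misses $X$, and on such a line $h$ is a Schwartz function. So Lemmas B.1 and B.2 hold on $\mathbb R^2$, with $h$ and $|\nabla h|$ in place of $g$ and $|g'|$.

**Step 3: level sets.** We claim that
$$\int_{\{a<h<b\}}|\nabla h|^3\le CM(b-a)\qquad\text{whenever }[a,b]\text{ meets }[1/2,3/2].\tag{11}$$
If $b-a>1/2$, this follows from Lemma A.1. Otherwise put $\lambda=(a+b)/2\ge1/4$ and $\eta=(b-a)/2$, and define
$$P_y(s)=\frac{y}{(s-\lambda)^2+y^2},\qquad\theta=\int_\eta^1P_y\,dy.$$
The Poisson kernel satisfies $\Lambda P_y=-\partial_yP_y$, so $\Lambda\theta=P_\eta-P_1$. Moreover $\int\theta\le\pi$, and $\theta\le4$ on $[-1/8,1/8]$. Hence $|\Theta(s)|\le8\pi|s|$.

Using Lemma B.2, then $P_1\le1$, Lemma A.1 and (10), we obtain
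$$\int P_\eta(h)|\nabla h|^3\le\int P_1(h)|\nabla h|^3+2\,\mathcal E(h,\Theta(h))\le CM.$$
Since $P_\eta\ge1/(2\eta)$ on $(a,b)$, this proves (11).

**Step 4: conclusion.** The function $\psi(s)=\int_0^s\phi'^2$ satisfies $|\psi(s)|\le2\|\phi'\|_2^2|s|$. Also, (11) applies whenever $\phi'(a)\ne\phi'(b)$. So Lemma B.1 and (10) give
$$\mathcal E(\phi(h),\phi(h))\le CM\Big(\|\phi'\|_2^2+\iint_{a<b}\frac{(\phi'(a)-\phi'(b))^2}{(b-a)^2}\,da\,db\Big).$$
The double integral equals $\pi\int|\xi||\widehat{\phi'}|^2$. Finally, $|\phi(s)|\le2\|\phi'\|_2|s|$ gives $\|\phi(h)\|_2^2\le CM\|\phi'\|_2^2$. The lemma follows from $\|f\|^2\le C(\mathcal E(f,f)+\|f\|_2^2)$. ∎

**Lemma C.2 (Flattening).** *For $X\subset\mathbb R^2$ and $0<\delta\le1/4$, there is $v\in\mathcal H_2$ such that $h_X-v=1$ on $\{x\in\mathbb R^2:|h_X(x)-1|\le\delta\}$ and*
$$\|v\|^2\le\frac{CM(X)}{\log(1/\delta)}.$$

*Proof.* We use a standard logarithmic cutoff. Fix $\gamma\in C_c^\infty((-1/2,1/2))$ with $\gamma(s)=s$ for $|s|\le1/4$. Let $N\ge1$ be the largest integer with $2^{-N-1}\ge\delta$, so that $N\ge c\log(1/\delta)$. Define
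$$\phi(1+s)=\frac1N\sum_{j=0}^{N-1}2^{-j}\gamma(2^js).$$
Then $\phi(1+s)=s$ for $|s|\le\delta$, and
$$|\widehat{\phi'}(\xi)|\le\frac CN\sum_{j=0}^{N-1}\frac{2^{-j}}{(1+2^{-j}|\xi|)^2}\le\frac CN\min\Big\{1,\frac1{|\xi|},\frac{2^N}{|\xi|^2}\Big\}.$$
Thus $\int(1+|\xi|)|\widehat{\phi'}|^2\le C/N$. Take $v=\phi(h_X)$ and apply Lemma C.1. ∎

**Lemma C.3.** *If $X,Z\subset\mathbb R^2$ and $\|h_X-h_Z\|^2\le\varepsilon M(X)$ with $0<\varepsilon\le4^{-4}$, then*
$$M(X\cup Z)-M(X)\le\frac{CM(X)}{\log(1/\varepsilon)}.$$

*Proof.* Put $\delta=\varepsilon^{1/4}$. Take $v$ from Lemma C.2 and extend it to $\mathcal H_3$ with the same norm. We now work in $\mathbb R^3$.

Call a closed cube $Q$ of the integer grid *bad* if it contains a point $z\in Z$ with $|h_X(z)-1|>\delta$. Since $h_Z(z)=1$, the Sobolev embedding gives $\|h_X-h_Z\|_{H^2(Q)}\ge c\delta$ for each bad cube. So the number $n$ of bad cubes is at most $C\sqrt\varepsilon\,M(X)$.

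By mollifying an indicator function, choose $\chi$ that equals $1$ on the bad cubes, is supported in those cubes and their neighbors, and has $\|\chi\|_{C^2}\le C$. Set
$$f=h_X-v-\chi\,(h_X-v-1).$$
Then $f-1=(1-\chi)(h_X-v-1)$ vanishes on $X\cup Z$. Applying Lemma A.1 on at most $27n$ cubes gives
$$\|f-h_X\|^2\le C\|v\|^2+C\|\chi(h_X-1)\|^2\le\frac{CM(X)}{\log(1/\varepsilon)}+Cn.$$
The lemma follows from (2) and the bound on $n$. ∎

*Proof of the upper bound in Theorem 5.1(b).* Suppose $\tilde d(X,Y)+\tilde d(Y,Z)\le\varepsilon\le1/2$. By (4), both $M(X\cup Y)$ and $M(Y\cup Z)$ are at most $2M(Y)$, and $M(Y)\le2\min\{M(X),M(Z)\}$. Using (4) again,
$$\|h_X-h_Z\|^2\le4\big(d(X,Y)+d(Y,Z)\big)\le16\varepsilon\min\{M(X),M(Z)\}.$$
If $16\varepsilon\le4^{-4}$, apply Lemma C.3 to $(X,Z)$ and to $(Z,X)$, add, and divide by $M(X\cup Z)$. For larger $\varepsilon$, use $\tilde d<2$. ∎

*Proof of Theorem 5.1(a).* For finite $A,B\subset\mathbb R$, we have $M(A\cup B)+M(A\cap B)\le M(A)+M(B)$ (Andreeva et al., 2025). Put $a=M(X\cup Y)-M(Y)$ and $b=M(Y\cup Z)-M(Z)$. Submodularity and monotonicity give $M(X\cup Y\cup Z)\le M(Z)+a+b$. Therefore
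$$1-\frac{M(Z)}{M(X\cup Z)}\le\frac{a+b}{M(Z)+a+b}\le\frac a{M(X\cup Y)}+\frac b{M(Y\cup Z)}.$$
Adding the same inequality with $X$ and $Z$ exchanged gives the triangle inequality for $\tilde d$. For equality, take $X=Y=\{0\}$ and $Z=\{r\}$ with $r>0$, for which $\tilde d(X,Z)=1-e^{-r}$. ∎

## D Proofs: Lower Bounds

**Lemma D.1.** *Let $D\in\{2,3\}$. There is a three-point set $Y$ such that, for all small $\eta>0$, there are sets $X,Z\supset Y$ in a fixed ball of $\mathbb R^D$ with $d_H(X,Z)\le\eta$ and*
$$d(X,Y)=0,\qquad d(Y,Z)\le C\eta^2,\qquad d(X,Z)\ge\begin{cases}c/\log(1/\eta),&D=2,\\ c,&D=3.\end{cases}$$

*Proof.* Let $Y$ be the vertex set of an equilateral triangle of side $a$. At the midpoint of a side, $h_Y$ equals
$$\frac{2e^{-a/2}+e^{-\sqrt3a/2}}{1+2e^{-a}}=1+\frac a3\Big(1-\frac{\sqrt3}2\Big)+O(a^2).$$
Fix $a$ so that this exceeds $1$. Move from the midpoint along the outward unit normal $e$ to that side, in the plane of $Y$. All three distances increase, so $h_Y$ has negative derivative and tends to $0$. We therefore reach a point $p\notin Y$ with $h_Y(p)=1$ and $\partial_eh_Y(p)<0$.

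Choose an open ball $U$ about $p$ whose closure misses $Y$ and on which $\partial_eh_Y\le-c$. By the implicit function theorem, $U\cap\{h_Y=1\}$ contains a smooth graph $\Sigma\ni p$ over a closed $(D-1)$-dimensional disc in $e^\perp$. For finite $F\subset\Sigma$, put
$$X=Y\cup F,\qquad Z=Y\cup(F+\eta e).$$

Since $h_Y=1$ on $X$, equation (2) gives $h_X=h_Y$ and $d(X,Y)=0$. Fix $\chi\in C_c^\infty(U)$ equal to $1$ near $\Sigma$. For small $\eta$, the function $h_Y+\chi\,(h_Y(\cdot-\eta e)-h_Y)$ equals $1$ on $Z$. As $h_Y$ is smooth near $\overline U$, equation (2) gives $d(Y,Z)\le C\eta^2$.

Now let $u=|F|^{-1}\sum_{x\in F}(k_{x+\eta e}-k_x)$. Then
$$\langle h_{X\cup Z}-h_X,u\rangle=\frac1{|F|}\sum_{x\in F}\big(h_Y(x)-h_Y(x+\eta e)\big)\ge c\eta.$$
The kernel $k$ is $1$-Lipschitz and satisfies $|\nabla^2k(z)|\le C/|z|$, so
$$|2k(z)-k(z+\eta e)-k(z-\eta e)|\le\frac{C\eta^2}{\max(\eta,|z|)}.$$
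Hence $\|u\|^2\le C\eta^2I(F)$, where $I(F)=|F|^{-2}\sum_{x,y\in F}\max(\eta,|x-y|)^{-1}$. By (2) and the Cauchy–Schwarz inequality,
$$d(X,Z)\ge\|h_{X\cup Z}-h_X\|^2\ge c/I(F).\tag{12}$$

Let $\sigma$ be the uniform probability measure on the disc, lifted to $\Sigma$. Lifting does not decrease distances. So $\iint\max(\eta,|x-y|)^{-1}d\sigma\,d\sigma$ is at most $C\log(1/\eta)$ if $D=2$, and at most $C$ if $D=3$. For fixed $\eta$ the integrand is continuous. We can therefore choose $F$, with uniform measure weakly close to $\sigma$, so that $I(F)$ is at most twice this integral. ∎

**Lemma D.2.** *For $D\ge4$ and $\varepsilon>0$, we have $\omega_D(\varepsilon)\ge2-24/(D-2)$.*

*Proof.* Let $S_r$ be the sphere of radius $r$ about the origin, and let $g_r$ be the average of $k_x$ over $x\in S_r$. Then
$$G(r,s):=\langle g_r,g_s\rangle=\mathbb E\exp\Big(-\sqrt{(r-s)^2+4rs\tau^2}\Big),$$
where $\tau$ is half the distance between two independent uniform unit vectors. Its density on $(0,1)$ is proportional to $\tau^{D-2}(1-\tau^2)^{(D-3)/2}$. The function $g_r/G(r,r)$ equals $1$ on $S_r$, and every $f$ with this property has $\langle f,g_r\rangle=1$. So $M(S_r)=1/G(r,r)$.

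Put $R=(2D-5)/3$, $X=S_R$ and $Z=S_{R+\eta}$. Fix a finite $Y\subset X$ with $\tilde d(X,Y)<\varepsilon/2$, and let $\eta\to0$.

*The set $Z$ is close to $Y$.* The function $g_{R+\eta}/G(R+\eta,R+\eta)$ is Lipschitz uniformly in small $\eta$, so it equals $1+O(\eta)$ on $Y$. Correct its values on $Y$ using the bumps $\beta_{y,\eta}$, which vanish on $Z$. By (3), the correction has norm $O(\sqrt\eta)$. Thus $M(Z)$ and $M(Y\cup Z)$ both tend to $M(X)$, and $\tilde d(Y,Z)\to\tilde d(X,Y)$.

*The set $Z$ is far from $X$.* Put $u=g_R+\frac2\eta(g_{R+\eta}-g_R)$. Every $f$ equal to $1$ on $X\cup Z$ has $\langle f,u\rangle=1$, so $1/M(X\cup Z)\le\|u\|^2$.

Near $(R,R)$, the second derivatives of the integrand defining $G$ are $O(1/\tau)$, which is integrable. Hence $G$ is $C^2$ there, and
$$\|u\|^2\to(G+4G_r+4G_{rs})(R,R)=\mathbb E\Big[\Big((1-2\tau)^2+\frac{2(1-\tau^2)}{R\tau}\Big)e^{-2R\tau}\Big].$$
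Let $\mathbb E_*$ denote expectation under the density $p(\tau)\propto\tau^{D-2}(1-\tau^2)^{(D-3)/2}e^{-2R\tau}$. We have shown that
$$\limsup_{\eta\to0}\frac{M(X)}{M(X\cup Z)}\le\mathbb E_*(1-2\tau)^2+\frac2R\,\mathbb E_*\frac{1-\tau^2}\tau.\tag{13}$$

The function $(1-\tau^2)p$ vanishes at both endpoints and has derivative $bp$, where
$$b(\tau)=(D-2)\frac{1-\tau^2}\tau-(D-1)\tau-2R(1-\tau^2).$$
Integration by parts gives $\mathbb E_*b=0$ and $\mathbb E_*[(\tau-\frac12)b]=-\mathbb E_*(1-\tau^2)\ge-1$. The choice of $R$ makes $b(1/2)=0$, and
$$\frac{b(\tau)}{\tau-1/2}=-\frac{2(D-2)}\tau-(2D-3)+2R\big(\tau+\tfrac12\big)\le-2(D-1).$$
Consequently
$$\mathbb E_*(1-2\tau)^2\le\frac2{D-1},\qquad(D-2)\,\mathbb E_*\frac{1-\tau^2}\tau\le D-1+2R\le5R.$$
So the right side of (13) is at most $12/(D-2)$, and $\liminf\tilde d(X,Z)\ge2-24/(D-2)$.

Finally, for each small fixed $\eta$, replace $X$ and $Z$ by sufficiently dense finite subsets. This changes all three distances by arbitrarily small amounts. ∎

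*Completion of the proof of Theorem 5.1.* Magnitude is bounded on the subsets of a fixed ball, by (1) applied to a fixed cutoff function. So $d$ and $\tilde d$ are comparable in Lemma D.1. Taking $\eta$ to be a small constant multiple of $\varepsilon$ gives the lower bound in (b), and gives $\omega_3(\varepsilon)\ge c$. Monotonicity in $D$ and Lemma D.2 then prove (c).

For (d), take the union of $m=\lceil1/\eta\rceil$ translates of the planar configuration in Lemma D.1. As the translates move apart, the similarity matrices converge to invertible block diagonal matrices. Each of the three distances therefore converges to $m$ times its original value. As $\eta\to0$, we have $m\eta^2\to0$ and $m/\log(1/\eta)\to\infty$. ∎

## E Proofs: Consequences

*Proof of Corollary 5.2.* The negative statements follow from Theorem 5.1(c) and (d). On the line, $d$ is itself a pseudometric (Torkamani et al., 2026). For $D\le2$, consider the pseudometric
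$$\rho(X,Y)=\Big|\log\frac{M(X)}{M(Y)}\Big|+\Big\|\frac{h_X}{\|h_X\|}-\frac{h_Y}{\|h_Y\|}\Big\|.$$
It tends to zero exactly when $\|h_X-h_Y\|^2/\min\{M(X),M(Y)\}$ does. By (4) and Lemma C.3, this happens exactly when $\tilde d(X,Y)\to0$. ∎

*Proof of Theorem 5.3.* Since $\tilde d<2$, we may assume that $r$ is small. For finite sets, Lemma A.1 gives $|h_X-1|\le C\sqrt r\le r^{1/4}$ on $Y$. Lemma C.2 and (2) then give
$$M(X\cup Y)-M(X)\le CM(X)/\log(1/r).$$
Exchange $X$ and $Y$ and add. The compact case follows by passing to increasingly dense finite subsets. Lemma D.1 shows that the order is optimal. ∎

*Proof of Proposition 5.4.* Let $w=w_{X\cup Z}$. Since $\langle h_{X\cup Z},h_X\rangle=M(X)$,
$$M(X\cup Z)-M(X)=\sum_{z\in X\cup Z}w(z)(1-h_X(z))=\sum_{z\in Z\setminus X}w(z)\,(h_Z-h_X)(z).$$
Add the symmetric identity, whose sum runs over the disjoint set $X\setminus Z$. Since $|f(z)|\le\|f\|$, we get $d(X,Z)\le\|w\|_1\|h_X-h_Z\|$. The inequality now follows from (4).

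For optimality, take $D=2$ and $F=\{p\}$ in the proof of Lemma D.1. Then $d(X,Y)+d(Y,Z)\le C\eta^2$, while (12) gives $d(X,Z)\ge c\eta$. It remains to check that $\|w\|_1$ stays bounded.

Correcting $h_Y$ at $p+\eta e$ with one bump, and using (2) and (3), gives $\|h_{X\cup Z}-h_Y\|\le C\sqrt\eta$. Extend $w_Y$ by zero. For each of the five points $x$,
$$|w(x)-w_Y(x)|=|\langle h_{X\cup Z}-h_Y,\beta_{x,\eta}\rangle|\le C.\qquad∎$$
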